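# Online Robust Reinforcement Learning with a Time-Homogeneous Kernel: Each State Costs $H^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning with $\chi^2$ uncertainty sets when the nominal kernel is the same at every step, as it is in the standard benchmarks. No coverage assumption is made. With $S$ states, $A$ actions, horizon $H\ge 4S$ and radius $\sigma$, the minimax number of episodes needed to reach a small accuracy $\varepsilon$ is

$$\frac{AH^3}{\varepsilon^2}\Bigg(\sum_{j=0}^{S-1}\binom Hj\big(\sqrt{1+\sigma}-1\big)^j\Bigg)^2,$$

up to logarithms and factors polynomial in $S$, $\sigma$ and $1/\sigma$. For fixed $S$ and $\sigma$ this is $\tilde\Theta(AH^{2S+1}/\varepsilon^2)$. Learning is thus polynomial in the horizon, and each additional state multiplies its cost by $H^2$.

Regret behaves differently. A bound polynomial in $H$ is attainable at rate $K^{2/3}$ over $K$ episodes, and at no smaller exponent once $S\ge4$. The upper bounds rest on a sharp inequality for how fast optimal reaching probabilities can grow with time.

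## 1 Introduction

In distributionally robust reinforcement learning (DRRL), a policy is trained in a nominal environment and judged by its worst performance over nearby environments. Ghosh, Atia and Wang [1] consider the online version, where all data come from the learner's own episodes in the nominal environment. They seek guarantees for $\chi^2$ and KL balls that need no structural assumption.

The obstacle is that the adversary can make a rare situation typical. Suppose that a state is retained with nominal probability $1/(1+\sigma)$ at each step. A $\chi^2$ adversary of radius $\sigma$ can retain it with probability one, so after $h$ transitions the two visitation probabilities differ by a factor $(1+\sigma)^h$. If the kernel changes with the step, whatever happens at the end of this wait is exponentially hard to observe.

Both benchmarks of [1], the Gambler's problem and Frozen Lake, use one kernel at all steps. When [1] compares its bounds with those for stationary models, it accounts for the difference by the customary single factor of $H$. For an online robust learner much more is at stake. A transition that matters only late in the episode can now be studied early, before the nominal probability has decayed. However, a good robust policy need not visit that transition early, so studying it may cost regret. This leads to our question:

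> ***What do online robust learning and online robust regret cost when the nominal kernel does not depend on the step?***

### 1.1 Contributions

- **A visitation inequality.** If the adversary can reach a state with probability $v$, then some policy reaches it nominally with probability at least $v^2/\Lambda$. Here $\Lambda=O(H^{2S-3})$ for fixed $S$ and $\sigma$ (Theorem 1).
- **The minimax sample complexity.** We give an efficient algorithm and a lower bound that agree in $H$, $A$ and $\varepsilon$, and also in the exponential part of the dependence on $S$ (Theorems 2 and 3).
- **A separation between learning and regret.** For fixed $S\ge4$ and $\sigma$, the minimax regret lies between $(AH^{2S-1}K^2)^{1/3}$ and $(AH^{2S+2}K^2)^{1/3}$, up to constants and logarithms, over an exponentially long range of $K$. Any $\sqrt K$ bound needs a constant exponential in $H$ (Corollary 1 and Theorem 4).

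Our lower bounds also show that the $\chi^2$ guarantees stated in [1] cannot hold, even for time-homogeneous instances. Section 6 identifies the step that fails.

## 2 Related Work

**Robust MDPs.** Robust dynamic programming is due to Iyengar [2] and Nilim and El Ghaoui [3]. With a generative model, the discounted $\chi^2$ problem has sample complexity of fourth order in the effective horizon [4].

**Online DRRL.** Lu et al. [5] prove hardness for total-variation sets and give an algorithm under a vanishing-minimal-value condition. He et al. [6] bound the regret through a supremal visitation ratio and show that large ratios make learning hard. Recent work on stationary kernels assumes an ergodic behavior policy [7] or quantitative support conditions [8]. For the related iterated-CVaR objective, Du, Wang and Huang [9] obtain a factor exponential in the horizon, with a long chain as the hard instance. To our knowledge, no earlier work determines the effect of a homogeneous kernel when the horizon exceeds the number of states.

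**Reaching probabilities at different horizons.** Horizon-free analyses of ordinary RL compare reaching probabilities at two horizons [10, 11]. Zhang, Ji and Du [11] lose a factor $S^2$ between horizons $(S+1)d$ and $(S+2)d$. For uncontrolled continuous-time chains, O'Cinneide [12] conjectured and Yao [13] proved that $f(t)/t^{n-1}$ is nonincreasing for a phase-type density $f$ of order $n$. Our Lemma 1 is a controlled, discrete-time analogue for the distribution function.

**Exploration and costly information.** Our exploration stage adapts the reward-free $1/N$ bonuses of Ménard et al. [14]. The exponent $2/3$ is familiar from partial monitoring [15], and our testing step is the averaging argument of [16].

## 3 Preliminaries and Problem Formulation

### 3.1 Time-homogeneous robust MDPs

We use the $\chi^2$ model of [1] with $P^\star_1=\dots=P^\star_H=P$. There are $S\ge2$ states, $A\ge2$ actions, a fixed initial state $s_1$, and known rewards $r_h(s,a)\in[0,1]$. We assume $H\ge4S$ throughout.

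For a distribution $p$ and a function $V$ on the states, write $pV=\sum_sp(s)V(s)$. For $\sigma>0$, define

$$\mathcal U(p)=\Big\{q\ll p:\ \sum_s \frac{q(s)^2}{p(s)}\le1+\sigma\Big\},\qquad \mathcal R_pV=\min_{q\in\mathcal U(p)}qV .$$

As in [1], the adversary chooses $Q_h(\cdot|s,a)\in\mathcal U(P_{s,a})$ separately for each $(h,s,a)$. Policies are Markov, and may be randomized and depend on the step. The robust value of a policy satisfies [2]

$$V^\pi_h(s)=\sum_a\pi_h(a|s)\big[r_h(s,a)+\mathcal R_{P_{s,a}}V^\pi_{h+1}\big],\qquad V^\pi_{H+1}=0 .$$

Replacing the average over $a$ by a maximum gives the optimal value $V^\star_h$.

### 3.2 Online learning

In episode $k$, the learner chooses a policy $\pi^k$ and runs it under the unknown kernel $P$. Set

$$\mathrm{Gap}(\pi)=V^\star_1(s_1)-V^\pi_1(s_1),\qquad \mathrm{Regret}(K)=\sum_{k=1}^K\mathrm{Gap}(\pi^k).$$

Let $K^\star(\varepsilon)$ be the least number of episodes after which some algorithm, on every instance, outputs a policy with gap at most $\varepsilon$ with probability at least $3/4$.

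### 3.3 Notation

Put

$$c=\sqrt{1+\sigma},\qquad \rho=c-1,\qquad \Gamma_n(T)=\sum_{j=0}^n\binom Tj\rho^j,\qquad \Gamma=\Gamma_{S-1}(H).$$

The quantity $\Gamma^2$ never exceeds $(1+\sigma)^H$, and it is within a factor $4$ of that value while $H\le(S-1)c/\rho$. For fixed $S$ and $\sigma$, we have $\Gamma\sim(\rho H)^{S-1}/(S-1)!$ as $H\to\infty$.

For a target state $y$, let $u^y_t(s)$ be the largest nominal probability of visiting $y$ within $t$ transitions from $s$. Let $v^y_t(s)$ be the same maximum taken over policies and adversaries together. We abbreviate $u(y)=u^y_{H-1}(s_1)$ and $v(y)=v^y_{H-1}(s_1)$.

## 4 Nominal Exploration with Robust Planning

### 4.1 Algorithm design

Given a budget $K$ and $\delta\in(0,1)$, set $L=\log(4S^2AKH/\delta)$ and $\beta=2HSL$. **Algorithm 1** runs Stages 1 and 2 in each episode $k\le K$, and then runs Stage 3 once.

**Stage 1: Pooled estimation.** Let $N_k(s,a)$ count the visits to $(s,a)$ at all steps of earlier episodes. Let $\hat P^k_{s,a}$ be the empirical next-state distribution, taken to be uniform if the count is zero. Put

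$$b_k(s,a)=\frac{\beta}{\max\{\beta,N_k(s,a)\}} .$$

**Stage 2: Exploration.** Starting from $W^k_{H+1}=0$, compute

$$W^k_h(s,a)=\min\Big\{1,\ 2b_k(s,a)+\big(1+\tfrac1H\big)\hat P^k_{s,a}W^k_{h+1}\Big\},\qquad W^k_h(s)=\max_aW^k_h(s,a).$$

Run the greedy policy and record its $H$ transitions.

**Stage 3: Robust planning.** Output an optimal policy $\hat\pi$ of the robust MDP centered at $\hat P^{K+1}$.

Exploration uses neither the rewards nor $\sigma$. Every stage is a count update or a backward recursion, and each robust backup is a one-dimensional problem (Lemma 6).

### 4.2 Theoretical guarantees

**Theorem 1 (Visitation inequality).** *Every state $y$ satisfies*

$$v(y)^2\le\Lambda\,u(y),\qquad\text{where}\quad \Lambda=64\,(c/\rho)^2\,S^3\,\Gamma^2/H .$$

The two sides may be attained by different policies. This is why the algorithm separates exploration from planning.

**Theorem 2 (Sample complexity).** *With probability at least $1-\delta$, Algorithm 1 satisfies*

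$$\mathrm{Gap}(\hat\pi)\le 464\,\frac{c^2}{\rho}\,L\,\sqrt{\frac{S^7AH^3\Gamma^2}{K}} .$$

**Corollary 1 (Regret).** *Run Algorithm 1 for $K_0=\min\{K,\lceil(S^7AH\Gamma^2K^2)^{1/3}\rceil\}$ episodes and play $\hat\pi$ afterwards. With probability at least $1-\delta$,*

$$\mathrm{Regret}(K)=O\Big(\frac{c^2}{\rho}\,L\,\big(S^7AH^4\Gamma^2K^2\big)^{1/3}\Big).$$

## 5 Lower Bounds

In both results below, the rewards are known and depend only on the state.

**Theorem 3 (Sample complexity).** *Let $0<\varepsilon\le 2^{-20}S^{-2}\big(\rho/(4cS)\big)^SH$. For an absolute constant $\kappa_0>0$,*

$$K^\star(\varepsilon)\ge\kappa_0\,\frac{\sigma\rho^2}{c^2S^6}\cdot\frac{AH^3\Gamma^2}{\varepsilon^2}.$$

For fixed $S$ and $\sigma$, Theorems 2 and 3 give $K^\star(\varepsilon)=\tilde\Theta(AH^{2S+1}/\varepsilon^2)$ for all $\varepsilon$ up to a constant multiple of $H$.

**Theorem 4 (Regret).** *Fix $S\ge4$ and $\sigma>0$. There are $\kappa,H_0>0$, depending only on $S$ and $\sigma$, with the following property. For all $H\ge H_0$, $A\ge2$ and $K\ge1$, every algorithm has an instance on which*

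$$\mathbb E\,\mathrm{Regret}(K)\ge\kappa\min\Big\{HK,\ \big(AH^{2S-1}K^2\big)^{1/3},\ H^{S-1}(1+\sigma)^{H/4}\sqrt{AK}\Big\}.$$

The middle term is the smallest when $1\le K/(AH^{2S-4})\le(1+\sigma)^{3H/2}$. In that range, Corollary 1 is optimal up to a factor $\tilde O(H)$. Taking $K=\lceil(1+\sigma)^H\rceil$ rules out every bound $\mathrm{poly}(H)K^{\gamma}$ with $\gamma<2/3$.

**Proof sketch.** The hard instance is a chain that leads to a bad state. At each link, the nominal process advances with probability of order $H^{-2}$ and falls off the chain with constant probability. The adversary removes the falls and raises the advance probability to order $1/H$. It therefore crosses a link with constant probability, while a nominal attempt succeeds with probability of order $H^{-2}$. The learner must find the one action that escapes the bad state slightly faster than the others.

For Theorem 4 we place a gate before the chain. A robust policy should wait there for at least half the episode, but the nominal process almost never survives that wait. The learner must either enter early and pay for it, or use exponentially many episodes.

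**Remark (KL sets).** Homogeneity gives no such polynomial bound for KL balls. Take $H$ even, an initial state with reward $1$, and an absorbing state with reward $0$. One of two actions is safe. The other leads to absorption with probability $e^{-\sigma H}/H$, which the adversary can raise to $1/H$.

Any policy puts total weight at least $H/4$ on one of the actions during the first $H/2$ steps. If that action is the unsafe one, the policy loses at least $(1-e^{-1/4})H/2>H/10$. The two labelings are indistinguishable until an absorption occurs, which has probability at most $Ke^{-\sigma H}$. Accuracy $H/10$ therefore requires $K\ge e^{\sigma H}/4$.

## 6 Comparisons with Prior Works

The table shows leading terms for fixed $S$ and $\sigma$, without logarithms. The lower bounds hold in the ranges given in Section 5.

| Result | Assumption | Episodes | Regret |
|---|---|---|---|
| ORBIT [6] | visitation ratio $C_{vr}$ | $C_{vr}AH^4/\varepsilon^2$ | $\sqrt{C_{vr}AH^4K}$ |
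| RVI-$\chi^2$, as stated in [1] | none | $AH^4/\varepsilon^2$ | $\sqrt{AH^4K}$ |
| Upper bounds here | homogeneous kernel | $AH^{2S+1}/\varepsilon^2$ | $(AH^{2S+2}K^2)^{1/3}$ |
| Lower bounds here | homogeneous kernel | $AH^{2S+1}/\varepsilon^2$ | $(AH^{2S-1}K^2)^{1/3}$ |

**Visitation ratios.** The waiting example of Section 1 has $C_{vr}\ge(1+\sigma)^{H-1}$ with only two states. The guarantees of [6] are therefore exponential in $H$ on our class, whereas Theorem 2 is polynomial for every fixed $S$.

**The bounds of [1].** Our instances belong to the model of [1]. Theorems 3 and 4 contradict the $\chi^2$ parts of its Corollary 1 and Theorem 1, respectively. The proof there bounds a difference of robust backups by $P^\star_h\overline V^k_{h+1}$. It then applies Azuma's inequality to

$$\xi^k_h=[P^\star_h\overline V^k_{h+1}](s^k_h,a^k_h)-(\overline V^k_{h+1}-\underline V^k_{h+1})(s^k_{h+1}).$$

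The conditional mean of this variable is $[P^\star_h\underline V^k_{h+1}](s_h^k,a_h^k)$, which need not vanish, so the sum can be linear in $K$.

**Online-to-batch conversion.** The works [1, 5, 6] obtain sample complexity by returning a uniformly random played policy, whose expected gap is $\mathbb E\,\mathrm{Regret}(K)/K$. By Theorem 4, for fixed $S\ge4$ and small $\varepsilon$, this route needs $\Omega((1+\sigma)^{H/2}A/\varepsilon^2)$ episodes to reach expected gap $\varepsilon$, whatever the regret algorithm. It is thus exponentially suboptimal in $H$.

## 7 Conclusion

With a homogeneous kernel and a fixed number of states, online $\chi^2$-robust learning is polynomial in the horizon, with exact degree $2S+1$. For $S\ge4$, the same saving is available for regret only at rate $K^{2/3}$. We have not determined the polynomial factors in $S$ and $\sigma$, the last factor of $H$ in the regret, or the exact regret for exponentially large $K$.

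## Appendix A: Proofs of the Upper Bounds

### A.1 The typical event

Write $\mathrm{hel}(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. Let $Y_k=\sum_{h=1}^Hb_k(s^k_h,a^k_h)\in[0,H]$, and let $\mathbb E_k$ denote expectation given the first $k-1$ episodes. Define $\mathcal E$ as the event that

$$N_k(s,a)\,\mathrm{hel}(\hat P^k_{s,a},P_{s,a})^2\le SL\quad\text{for all }s,a\text{ and }k\le K+1,\tag{1}$$

$$\sum_{k=1}^K\mathbb E_kY_k\le2\sum_{k=1}^KY_k+2HL.\tag{2}$$

We claim that $\Pr(\mathcal E)\ge1-\delta$.

For (1), fix $(s,a,s')$ and $1\le N\le KH$. Let $\hat\theta$ be the frequency of $s'$ in the first $N$ draws from $P_{s,a}$, and let $\theta=P_{s,a}(s')$. Chernoff's bound gives $\Pr(N\,\mathrm{kl}(\hat\theta,\theta)>L)\le2e^{-L}$, and $\mathrm{kl}(\hat\theta,\theta)\ge(\sqrt{\hat\theta}-\sqrt\theta)^2$. By a union bound, (1) fails with probability at most $\delta/2$.

For (2), the inequality $e^{-w}\le1-w/2$ on $[0,1]$ gives $\mathbb E_k\exp\big(\mathbb E_kY_k/(2H)-Y_k/H\big)\le1$. Markov's inequality for the product over $k$ shows that (2) fails with probability at most $e^{-L}\le\delta/2$.

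### A.2 Proof of Theorem 1

Put $T=H-1$. Since $\Gamma^2\ge(1+\rho H)^2\ge4\rho H$, we have $\Lambda\ge2$. We may therefore assume $u(y)<1/2$ and $v(y)>0$. In particular, $y\ne s_1$.

**Case 1: some state $z$ has $v^y_T(z)\le v(y)/2$.** Then $z\notin\{y,s_1\}$. Make $z$ absorbing in the nominal kernel. This does not increase $u(y)$, and it decreases $v(y)$ by at most $v^y_T(z)$. At most $S-2$ states other than $y$ can now reach $y$, so Lemma 2 gives

$$v(y)/2\le2S\,\Gamma_{S-2}(H-1)\sqrt{u(y)}.$$

The identity $\binom{H-1}j=\frac{j+1}H\binom H{j+1}$ gives $\Gamma_{S-2}(H-1)\le S\Gamma/(\rho H)$. Hence

$$v(y)^2\le\frac{16S^4\Gamma^2}{\rho^2H^2}\,u(y)\le\Lambda u(y).$$

**Case 2: every state $z$ has $v^y_T(z)>v(y)/2$.** Let $t=\min\{T,\lfloor(S-1)c/\rho\rfloor\}$. Lemma 2 with $n=S-1$ gives

$$u^y_t(z)\ge\theta:=\frac{v(y)^2}{16S^2\Gamma^2}\qquad\text{for every }z.$$

The $T$ transitions contain $m=\lfloor T/t\rfloor\ge H/(2t)\ge\rho H/(2cS)$ blocks of length $t$. Making a new attempt in each block gives $u(y)\ge1-e^{-m\theta}$. Since $u(y)<1/2$, this implies $m\theta\le2u(y)$. Therefore

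$$v(y)^2\le\frac{64\,c\,S^3\Gamma^2}{\rho H}\,u(y)\le\Lambda u(y).\qquad\blacksquare$$

### A.3 Proof of Theorem 2 and Corollary 1

Work on $\mathcal E$ and set $\omega=210SAL/K$. Call a state $y$ *known* if $u(y)>\omega\beta$. By Lemma 3, a known state has $N_{K+1}(y,a)\ge u(y)/\omega$ for every $a$. By (1) and Lemma 7(b), the true and empirical robust backups at $y$ then differ by at most

$$\mathrm{err}(y)=2cH\sqrt{SL\omega/u(y)},$$

uniformly over actions and over functions with values in $[0,H]$.

Fix any policy $\pi$. Let $\hat V^\pi$ be its robust value in the empirical model, and put $D_h=|V^\pi_h-\hat V^\pi_h|\le H$. Since $|\mathcal R_pV-\mathcal R_pV'|\le\max_{q\in\mathcal U(p)}q|V-V'|$, every known state $s$ satisfies

$$D_h(s)\le\mathrm{err}(s)+\max_a\ \max_{q\in\mathcal U(P_{s,a})}qD_{h+1}.$$

The maximizers define a policy and an adversary in the true model. Unroll the recursion along them, stopping at the first state that is not known. Each state $y$ is visited with probability at most $v(y)$, and at most $H$ times. Thus

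$$D_1(s_1)\le\sum_{y\text{ known}}Hv(y)\,\mathrm{err}(y)+\sum_{y\text{ not known}}Hv(y).$$

By Theorem 1, each term of the first sum is at most $2cH^2\sqrt{\Lambda SL\omega}$. Each term of the second is at most $H\sqrt{\Lambda\omega\beta}$, which is smaller.

These bounds hold for all $\pi$ simultaneously. Since $\hat\pi$ is optimal in the empirical model,

$$\mathrm{Gap}(\hat\pi)\le4cSH^2\sqrt{\Lambda SL\omega}.$$

Substituting $\Lambda$ and $\omega$ proves Theorem 2, because $4\sqrt{64\cdot210}<464$.

For Corollary 1, use $\mathrm{Regret}(K)\le HK_0+(K-K_0)\mathrm{Gap}(\hat\pi)$ and apply Theorem 2 with budget $K_0$. $\blacksquare$

### A.4 Key lemmas

**Lemma 1 (Growth of reaching probabilities).** *Consider a finite controlled chain in which each state has a fixed nonempty compact set of available next-state distributions. Let $v_t(s)$ be the largest probability of visiting $y$ within $t$ transitions from $s$. Suppose that at most $n$ states other than $y$ can reach $y$. Then, for all $T\ge1$,*

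$$v_{T-1}(s)\ge\Big(1-\frac nT\Big)v_T(s).$$

*Consequently, $v_t(s)/\binom tn$ is nonincreasing in $t\ge n$.*

*Proof.* Make $y$ absorbing. Then $v_0=\mathbf 1_y$ and $v_t(s)=\max_qqv_{t-1}$, where $q$ ranges over the distributions available at $s$. Put $d_t=v_t-v_{t-1}\ge0$.

Let $Z_T=s,Z_{T-1},\dots,Z_0$ be an optimally controlled trajectory, indexed by the time remaining. The distribution that is optimal with $t$ transitions remaining is also available with $t-1$ remaining. Hence $d_t(Z_t)\le\mathbb E[d_{t-1}(Z_{t-1})\mid Z_t]$ for $t\ge2$, and so

$$T\,d_T(s)\le\mathbb E\sum_{t=1}^Td_t(Z_t).$$

Only states $z\ne y$ that can reach $y$ contribute to this sum. If such a state is visited, let $t_z$ be the time remaining at its first visit. Its total contribution is at most

$$\sum_{t=1}^{t_z}d_t(z)=v_{t_z}(z).$$

The sequence $v_T(Z_T),\dots,v_0(Z_0)$ is a nonnegative martingale. Optional stopping gives $\mathbb E[v_{t_z}(z);\,z\text{ visited}]\le v_T(s)$. Summing over $z$ yields $Td_T(s)\le nv_T(s)$, which is the first claim. The second follows from $\binom{T-1}n=(1-n/T)\binom Tn$. $\blacksquare$

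The lemma is sharp. A path of $n$ states, each left with probability $x$, has $v_t\sim\binom tnx^n$ as $x\to0$.

**Lemma 2 (Adversarial and nominal reaching).** *Suppose that at most $n\ge1$ states other than $y$ can reach $y$ under $P$. Put $t_n=\lfloor nc/\rho\rfloor$. Then, for all $s$ and $T\ge1$,*

$$v^y_T(s)\le2(n+1)\,\Gamma_n(T)\sqrt{u^y_{\min\{T,t_n\}}(s)} .$$

*Proof.* For any policy and adversary, the likelihood ratio of $t$ transitions has nominal second moment at most $c^{2t}$. By Cauchy–Schwarz,

$$v^y_t(s)\le c^t\sqrt{u^y_t(s)}.\tag{3}$$

Let $B_t\sim\mathrm{Bin}(t,\rho/c)$, so that $\Pr(B_t=j)=\binom tj\rho^jc^{-t}$. For $t\le t_n$ its mean is at most $n$, and Lemma 8 gives

$$c^{-t}\Gamma_n(t)=\Pr(B_t\le n)\ge1/2.$$

Together with (3), this settles the case $T\le t_n$.

Now let $T>t:=t_n$, and note that $t\ge n$. Since $n<(t+1)\rho/c<n+1$, the value $n$ is a mode of $B_t$. Thus $\binom tn\rho^nc^{-t}\ge1/(2n+2)$.

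Apply Lemma 1 with the sets $\bigcup_a\mathcal U(P_{s,a})$, which create no new transitions. With (3), it gives

$$v^y_T(s)\le\frac{\binom Tn}{\binom tn}\,c^t\sqrt{u^y_t(s)}\le2(n+1)\binom Tn\rho^n\sqrt{u^y_t(s)}.\qquad\blacksquare$$

**Lemma 3 (Coverage).** *On $\mathcal E$, every pair $(y,a)$ satisfies*

$$u(y)\le\frac{210SAL}{K}\max\{\beta,N_{K+1}(y,a)\}.$$

*Proof.* Let $g$ take values in $[0,1]$. By (1) and Lemma 7(a),

$$P_{s,a}g\le\big(1+\tfrac1H\big)\hat P^k_{s,a}g+b_k(s,a),$$

and the same holds with the two kernels exchanged. Both statements are trivial when $b_k(s,a)=1$.

The first statement gives $W^k_h(s,a)\ge\max\{b_k(s,a),P_{s,a}W^k_{h+1}\}$. By backward induction, $W^k_h(s)\ge u^y_{H-h}(s)\,b_k(y,a)$ for every $(y,a)$.

The second gives $W^k_h(s,a)\le4b_k(s,a)+(1+1/H)^2P_{s,a}W^k_{h+1}$. Unrolling along the greedy policy yields $W^k_1(s_1)\le4e^2\,\mathbb E_kY_k$. Since $b_k$ is nonincreasing in $k$,

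$$K\,u(y)\,b_{K+1}(y,a)\le4e^2\sum_{k=1}^K\mathbb E_kY_k.\tag{4}$$

For a fixed state-action pair, $N_{k+1}-N_k\le H\le\beta$, so $b_k\le3\beta/(N_{k+1}+\beta)$. Hence

$$\sum_{k=1}^K(N_{k+1}-N_k)\,b_k\le3\beta\log(1+KH/\beta)\le3\beta L.$$

Thus $\sum_kY_k\le3SA\beta L$, and (2) gives $\sum_k\mathbb E_kY_k\le7SA\beta L$. Insert this into (4) and use $28e^2<210$. $\blacksquare$

## Appendix B: Proofs of the Lower Bounds

We work with costs $1-r$, which the adversary maximizes.

### B.1 Construction of the hard instances

Fix $1\le n\le S-1$ and $0<\Delta\le1/(16H)$. Set

$$x=\frac{\rho}{4cH},\qquad \alpha=\frac{x^2}{c\rho},\qquad\text{so that}\qquad \frac{\alpha c}{\rho}=\Big(\frac x\rho\Big)^2=(4cH)^{-2}.$$

The chain has states $0,\dots,n$ and a *reset state* $o$. Either $o=0$, or $o$ is an additional absorbing state. State $n$ costs $1$ per step, and the other states cost $0$. Unused states are absorbing and unreachable.

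The instance $\mathcal M_0$ has the following transitions under every action.

- From $i<n$, move to $i+1$ with probability $\alpha$, stay with probability $1/c$, and otherwise move to $o$.
- From $n$, stay with probability $c^{-2}$, and otherwise move to $o$.

For $a\in\{1,\dots,A\}$, the instance $\mathcal M_a$ differs only in that action $a$ stays at $n$ with probability $(1-\Delta)c^{-2}$. We call this action *special* and the others *ordinary*.

We use two facts about the adversary. Their upper bounds come from the Cauchy–Schwarz inequality $q(s)\le c\sqrt{p(s)}$ for $q\in\mathcal U(p)$.

**(F1)** At $i<n$, the adversary can advance with probability $x$ and otherwise stay, because $x^2/\alpha+c(1-x)^2\le c\rho+c=c^2$. It cannot advance with probability above $c\sqrt\alpha\le1/(4H)$.

**(F2)** At $n$, the adversary can stay with probability $1$ under an ordinary action. Under the special action, its largest staying probability is $1-\Delta'$ for some $\Delta'\in[\Delta/2,\Delta]$. Indeed, that probability is at most $\sqrt{1-\Delta}$. The value $1-\Delta$ is feasible by joint convexity of $\chi^2$: mix both ordinary distributions, nominal and adversarial, with weight $\Delta$ on $o$.

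### B.2 Robust costs in the chain

Let $\tau$ be the number of transitions needed to reach $n$ from $0$. Put $v_t=\max\Pr(\tau\le t)$, with the maximum over adversaries. By (F1), for $t\le H$,

$$\frac34\binom tnx^n\le v_t\le\frac t{4H}.\tag{5}$$

By (F2), the robust cost of $t$ steps from state $0$ in $\mathcal M_0$ is

$$F_0(t)=\max\mathbb E(t-\tau)_+,$$

whatever the policy.

In $\mathcal M_a$, let $J_t(s)$ be the optimal robust cost of $t$ steps from $s$. By symmetry, it does not depend on $a\ge1$. Put $F_1(t)=J_t(0)$. Once at $n$, the adversary can remain there to the end with probability at least $1-H\Delta\ge15/16$. Together with (5), this gives, for $t\le H$,

$$\tfrac{15}{16}F_0(t)\le F_1(t)\le F_0(t),\qquad J_t(n)\ge\tfrac{15}{16}t,\qquad J_t(o)\le\tfrac14t.\tag{6}$$

Let $Q^\star$ be an adversary that maximizes $qJ_j$ when $j$ steps follow the current one. At states other than $n$, choose it independently of the action and of $a$. At $n$, by (6), we may take it to maximize the staying probability. Then $J$ is also the optimal cost function of the ordinary MDP with kernels $Q^\star$.

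**Lemma 4 (Cost of missing the special action).** *Let $4n<t\le H$ and put*

$$G_t=\frac{t^2}{2^{12}n^2}\binom tnx^n .$$

*Each $t$-step policy $\pi$ determines a distribution $\mu^\pi_t$ on actions such that, in every $\mathcal M_a$ with $a\ge1$, its cost from state $0$ under $Q^\star$ is at least*

$$F_1(t)+\Delta G_t\big(1-\mu^\pi_t(a)\big).$$

*Proof.* At step $h$ in state $n$, the cost-to-go of an ordinary action exceeds that of the special action by

$$\Delta'\big(J_{t-h}(n)-J_{t-h}(o)\big)\ge\tfrac{11}{32}\Delta(t-h).$$

Under $Q^\star$, the law of $\tau$ depends on neither $\pi$ nor $a$, and $\Pr(s_h=n)\ge\frac{15}{16}\Pr(\tau<h)$. Define

$$w_h=(t-h)\Pr(\tau<h),\qquad w=\sum_{h=1}^tw_h,\qquad \mu^\pi_t=\frac1w\sum_{h=1}^tw_h\,\pi_h(\cdot|n).$$

By the performance-difference identity, the cost of $\pi$ exceeds $F_1(t)$ by at least $\frac14\Delta w(1-\mu^\pi_t(a))$. It remains to show $w\ge4G_t$.

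Let $X=(t-\tau)_+$ under $Q^\star$, so that $w=\frac12\mathbb E[X(X-1)]$. Put $v=v_{t-1}$ and $\ell=\lfloor(t-1)/(4n)\rfloor\ge1$. Applying Lemma 1 to the chain $\ell$ times gives

$$v_{t-1-\ell}\ge\Big(1-\frac{\ell n}{t-\ell}\Big)v\ge\frac23v.$$

The cost of a trajectory never exceeds $X$. Hence, by (6),

$$\mathbb EX\ge F_1(t)\ge\tfrac{15}{16}(\ell+1)\,v_{t-1-\ell}\ge\tfrac58(\ell+1)v\ge\tfrac54v.$$

Also $\Pr(X>0)\le v$, so $\mathbb EX^2\ge(\mathbb EX)^2/v$. Using $\ell+1\ge t/(4n)$, we obtain

$$2w\ge\frac{(\mathbb EX)^2}v-\mathbb EX\ge\frac{(\mathbb EX)^2}{5v}\ge\frac5{64}(\ell+1)^2v\ge\frac{5t^2v}{1024\,n^2}.$$

Finally, (5) and $t>4n$ give $v\ge\frac12\binom tnx^n$. Thus $w\ge4G_t$. $\blacksquare$

**Lemma 5 (Testing).** *Let $\mathcal N$ be the total number of steps spent in state $n$ during the $K$ episodes, and let $\mathbb E^a$ denote expectation in $\mathcal M_a$. Every distribution $\hat\mu$ on actions that is computed from the interaction satisfies*

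$$\frac1A\sum_{a=1}^A\mathbb E^a\hat\mu(a)\le\frac12+\sqrt{\frac{\Delta^2\,\mathbb E^0\mathcal N}{\sigma A}} .$$

*Proof.* With $\theta=c^{-2}$,

$$\mathrm{kl}\big(\theta,(1-\Delta)\theta\big)\le\frac{\theta\Delta^2}{(1-\Delta)(1-\theta)}\le\frac{2\Delta^2}\sigma.$$

Let $\mathcal N_a$ count the plays of action $a$ at $n$. The chain rule and Pinsker's inequality give

$$\mathbb E^a\hat\mu(a)\le\mathbb E^0\hat\mu(a)+\sqrt{\Delta^2\,\mathbb E^0\mathcal N_a/\sigma}.$$

Average over $a$, and use Jensen's inequality and $A\ge2$. $\blacksquare$

### B.3 Proof of Theorem 3

Take $o=s_1=0$. Choose $n\in\{1,\dots,S-1\}$ to maximize $\gamma_n=\binom Hn\rho^n$. Since $\gamma_n\ge\rho$,

$$\Gamma\le1+(S-1)\gamma_n\le(c/\rho)S\gamma_n.$$

Set $\Delta=16\varepsilon/G_H$. Because $\binom Hnx^n\ge(\rho/(4cn))^n$, the assumption on $\varepsilon$ ensures $\Delta\le1/(16H)$.

By Lemma 4, a policy with gap at most $\varepsilon$ in $\mathcal M_a$ has $\mu^\pi_H(a)\ge15/16$. A successful algorithm therefore has $\mathbb E^a\mu^{\hat\pi}_H(a)\ge\frac34\cdot\frac{15}{16}>0.7$ for every $a\ge1$. Lemma 5 then gives

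$$\Delta^2\,\mathbb E^0\mathcal N\ge\sigma A/25.\tag{7}$$

Let $\nu_h(i)$ be the nominal probability of state $i$ at step $h$ in $\mathcal M_0$. For $i\ge1$, we have $\nu_1(i)=0$ and

$$\nu_{h+1}(i)\le\nu_h(i)/c+\alpha\,\nu_h(i-1).$$

Since $1/c+\rho/c=1$, induction gives $\nu_h(i)\le(\alpha c/\rho)^i$. Hence $\mathbb E^0\mathcal N\le KH(x/\rho)^{2n}$. Substituting into (7),

$$K\ge\frac{\sigma A\,G_H^2\,\rho^{2n}}{6400\,\varepsilon^2Hx^{2n}}=\frac{\sigma AH^3\gamma_n^2}{6400\cdot2^{24}\,n^4\varepsilon^2}.$$

The bounds $n\le S$ and $\gamma_n\ge\rho\Gamma/(cS)$ finish the proof. $\blacksquare$

### B.4 Proof of Theorem 4

In this proof, $\gtrsim$ and $\lesssim$ hide positive constants depending only on $S$ and $\sigma$, and $H$ is large in terms of these.

**Step 1: The gate.** Take $n=S-3$, let $o$ be absorbing, and add an initial state $z$. At $z$, action $1$ *waits*: it stays with probability $c^{-2}$ and otherwise moves to $o$. Every other action *enters*: it moves to state $0$ with probability one. Each step at $z$ costs

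$$\lambda=\frac{F_0(t_0)}{2t_0},\qquad\text{where}\quad t_0=\lfloor H/2\rfloor.$$

By (5), $F_0(t)\le t^2/(4H)$ and $F_0(t_0)\ge\frac12t_0v_{\lfloor t_0/2\rfloor}\gtrsim H$. Hence $1\lesssim\lambda\le1/16$. The instance $\mathcal M_0$ does not depend on $\Delta$. Lemma 5 still applies, because the gate is the same in all instances.

The adversary can hold a waiting learner at $z$. Under that adversary, let $m^\pi(t)$ be the probability that $\pi$ enters at step $H-t$, leaving $t$ steps in the chain. Never entering counts as $t=0$.

For $j\in\{0,1\}$ and $0\le t\le H-1$, put $\Psi_j(t)=F_j(t)-\lambda t$. Entering at a fixed step and then acting optimally has robust cost at most $\lambda H+\Psi_j(t)$, where $j=0$ in $\mathcal M_0$ and $j=1$ otherwise. The optimal robust cost is therefore at most $\lambda H+\min_t\Psi_j(t)$.

To bound a policy's robust cost from below, let the adversary hold at $z$. In the chain, let it use $Q^\star$, or the corresponding greedy kernels in $\mathcal M_0$. These depend on time only through the number of steps remaining, so one adversary serves for all entry times.

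**Step 2: Information costs regret in $\mathcal M_0$.** The ratio $F_0(t)/t=\max\mathbb E(1-\tau/t)_+$ is nondecreasing. Thus $\Psi_0(t)\ge\lambda t\ge\lambda H/2$ for $t>t_0$, while $\min\Psi_0\le\Psi_0(0)=0$. In $\mathcal M_0$, it follows that

$$\mathrm{Gap}(\pi)\ge\frac{\lambda H}2\sum_{t>t_0}m^\pi(t).$$

Nominally, entry with $t\ge1$ steps remaining has probability $m^\pi(t)c^{-2(H-t-1)}$. The total probability of such an entry is at most $\sum_{t>t_0}m^\pi(t)+c^{2-H}$.

After entry, state $n$ is reached with probability at most $(\alpha c/\rho)^n\le H^{-2n}$. It is then occupied for at most $c^2/\sigma$ steps in expectation. Writing $R_0$ for the expected regret in $\mathcal M_0$, we get

$$\mathbb E^0\mathcal N\lesssim H^{-2n}\big(R_0/H+Kc^{-H}\big).\tag{8}$$

**Step 3: Ignorance costs regret in $\mathcal M_a$.** Put $t_1=\lfloor2\lambda H\rfloor\gtrsim H$. Then

$$\Psi_1(t_1)\le\frac{t_1^2}{4H}-\lambda t_1\le-\frac{\lambda t_1}2.$$

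For $t\le t_1/4$, we have $\Psi_1(t)\ge-\lambda t_1/4$. Hence $\Psi_1(t)-\min\Psi_1\ge\lambda t_1/4\gtrsim H\ge\Delta H^2$.

For $t>t_1/4$, we have $t>4n$ and $G_t\gtrsim H^2$. Lemma 4 then applies to the last $t$ steps of $\pi$.

Take $\mu^\pi_t$ to be uniform for $t\le t_1/4$, and set $\mu^\pi=\sum_tm^\pi(t)\mu^\pi_t$. Combining the two ranges of $t$ gives, in every $\mathcal M_a$ with $a\ge1$,

$$\mathrm{Gap}(\pi)\gtrsim\Delta H^2\big(1-\mu^\pi(a)\big).\tag{9}$$

**Step 4: Conclusion.** Choose

$$\Delta=\min\Big\{\frac1{16H},\ \frac14\sqrt{\frac{\sigma A}{\mathbb E^0\mathcal N}}\Big\},$$

reading the second term as infinite if $\mathbb E^0\mathcal N=0$. Lemma 5 with $\hat\mu=\frac1K\sum_k\mu^{\pi^k}$ gives $\frac1A\sum_a\mathbb E^a\hat\mu(a)\le3/4$.

Let $R$ be the largest expected regret among $\mathcal M_0,\dots,\mathcal M_A$. By (9), $R\gtrsim K\Delta H^2$. By (8) and $R_0\le R$,

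$$R\gtrsim\min\Big\{HK,\ KH^{n+2}\sqrt{AH/R},\ H^{n+2}\sqrt{Ac^HK}\Big\}.$$

If the middle term is the smallest, then $R^3\gtrsim AH^{2n+5}K^2$. Substituting $n=S-3$ and $c^{H/2}=(1+\sigma)^{H/4}$ proves the theorem. $\blacksquare$

## Appendix C: Technical Lemmas

**Lemma 6 (Duality [2, 4]).** *For $V$ with values in $[0,H]$,*

$$\mathcal R_pV=\max_{\eta\in[0,H]}\Big\{p(V\wedge\eta)-\sqrt{\sigma\,\mathrm{Var}_p(V\wedge\eta)}\Big\}.$$

**Lemma 7 (Hellinger stability).** *Let $d=\mathrm{hel}(p,p')$.*

*(a) If $g$ takes values in $[0,1]$, then $pg\le(1+1/H)\,p'g+2Hd^2$.*

*(b) If $V$ takes values in $[0,H]$, then $|\mathcal R_pV-\mathcal R_{p'}V|\le2cHd$.*

*Proof.* For any $f$, the triangle inequality gives

$$\big|\|f\|_{L^2(p)}-\|f\|_{L^2(p')}\big|\le\|f\|_\infty\,d.\tag{10}$$

For (a), apply (10) to $f=\sqrt g$ and use $(\xi+d)^2\le(1+1/H)\xi^2+(1+H)d^2$.

For (b), let $f=V\wedge\eta$. Its standard deviation is $\min_{m\in[0,H]}\|f-m\|_{L^2}$, so by (10) it changes by at most $Hd$. Its mean changes by at most $H\,\mathrm{TV}(p,p')\le Hd$. Lemma 6 and $1+\sqrt\sigma\le2c$ finish the proof. $\blacksquare$

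**Lemma 8 (Binomial median and mode [17]).** *If $B\sim\mathrm{Bin}(t,\theta)$ with $0<\theta<1$, then $\Pr(B\le\lceil t\theta\rceil)\ge1/2$, and $\lfloor(t+1)\theta\rfloor$ is a mode of $B$.*
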